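\documentclass[a4paper]{article}

\usepackage{amsfonts,amsmath}
\usepackage{latexsym, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\Val}{{\rm Val}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Translation invariant valuations of inscribed random polytopes
in smooth convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $\varphi(K_n)$, where $K_n$ is the convex hull of $n$ independent uniform points in a
convex body $K\subset\R^d$ with $C^2_+$ boundary, and $\varphi$ is a continuous translation
invariant valuation. For the intrinsic volumes, B\'ar\'any, Fodor and V\'{\i}gh showed that the
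variance has order $n^{-(d+3)/(d+1)}$, and they deduced a strong law of large numbers. We prove
that their lower bound holds for every nonconstant $\varphi$. Their upper bound does not extend:
if $\varphi$ is homogeneous of degree $s\in\{1,\ldots,d-1\}$, then the variance is
$o(n^{-s/(d+1)})$, and examples show that this is best possible. For $s$ in the same range, all
valuations of degree $s$ have fluctuations $o(n^{-2/(d+1)})$ almost surely if and only if
$s\geq 5$, and in probability if and only if $s\geq 4$. For mixed volumes we find the exact
order of the variance.
\end{abstract}

\section{Notation}
The dimension $d\geq 2$ is fixed. We write $B^d$ and $S^{d-1}$ for the unit ball and the unit
sphere of $\R^d$, $o$ for the origin, $\lambda_s$ for $s$-dimensional volume, and $A|E$ for the
orthogonal projection of a set $A$ to a subspace $E$. Square brackets denote the convex hull of
the points and sets listed in them. The support function of a compact set $A$ is
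$h_A(v)=\max_{x\in A}\langle x,v\rangle$. A convex body is $C^2_+$ if its boundary is of class
$C^2$ and has positive Gaussian curvature at every point. Our reference for convexity is
Schneider \cite{Sch14}.

Let $\K$ be the space of nonempty compact convex subsets of $\R^d$ with the Hausdorff metric. A
function $\varphi:\K\to\R$ is a {\em valuation} if
$$\varphi(P\cup Q)+\varphi(P\cap Q)=\varphi(P)+\varphi(Q)\qquad\text{whenever }P,Q,P\cup Q\in\K.$$
The continuous translation invariant valuations form the space $\Val$. Those satisfying
$\varphi(tA)=t^s\varphi(A)$ for $t>0$ form the subspace $\Val_s$. McMullen \cite{McM77} proved
that $\Val=\Val_0\oplus\cdots\oplus\Val_d$. The space $\Val_0$ consists of the constants, and
$\Val_d$ of the multiples of volume. For $1\leq s\leq d-1$, the space $\Val_s$ is infinite
dimensional. It contains the intrinsic volume $V_s$ and all mixed volumes
$A\mapsto V(A[s],L_1,\ldots,L_{d-s})$, where $A[s]$ stands for $s$ copies of $A$.

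For $u\in S^{d-1}$ and $\rho>0$, put
\begin{align*}
B(u,\rho)&=\{v\in S^{d-1}:\|u-v\|\leq\rho\},\\
T(u,\rho)&=\{x\in\R^d:\|x|u^\perp\|\leq\rho,\ |\langle x,u\rangle|\leq\rho^2\}.
\end{align*}
A set is {\em $\rho$-separated} if its points have mutual distances at least $\rho$. When a point
$z$ is added to a compact set (or a finite tuple) $Z$, the relevant directions and the increment
of $\varphi$ are
$$N(z,Z)=\{v\in S^{d-1}:\langle z,v\rangle>h_Z(v)\},\qquad
\Delta(z,Z)=\varphi([z,Z])-\varphi([Z]).$$

We always write
$$\delta=\delta_n=n^{-\frac1{d+1}}.$$
The relation $f\ll g$ means $f\leq Cg$ for all large $n$, or all small $\rho$. Here $C$ may
depend on the bodies, the valuation and the parameters that have been fixed, but not on $n$,
$\rho$ or the direction $u$. We write $f\approx g$ if $f\ll g$ and $g\ll f$. The letter $c$
denotes positive constants of the same kind.

\section{History and results}
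Let $K$ be a $C^2_+$ convex body, let $x_1,x_2,\ldots$ be independent uniform random points in
$K$, and set $K_n=[x_1,\ldots,x_n]$. By B\'ar\'any \cite{Bar92} and Reitzner \cite{Rei04}, the
limit
\begin{equation}\label{mean}
\lim_{n\to\infty}n^{\frac2{d+1}}\bigl(V_s(K)-\E V_s(K_n)\bigr)
\end{equation}
exists and is positive and finite for $s=1,\ldots,d$. B\'ar\'any, Fodor and V\'{\i}gh \cite{BFV}
proved that
\begin{equation}\label{bfv}
\var V_s(K_n)\approx n^{-\frac{d+3}{d+1}},\qquad s=1,\ldots,d,
\end{equation}
and deduced that the expectation sign in (\ref{mean}) can be dropped with probability~$1$. The
case $s=d$ is due to Reitzner \cite{Rei03,Rei05}, and the case $s=1$ to B\"or\"oczky, Fodor,
Reitzner and V\'{\i}gh \cite{BFRV}.

Calka, Schreiber and Yukich \cite{CSY} later found variance asymptotics in the ball. Central
limit theorems were proved by Th\"ale, Turchi and Wespi \cite{TTW} and by Lachi\`eze-Rey, Schulte
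and Yukich \cite{LSY}. Variance bounds for other distributions are given by Fodor and
Gr\"unfelder \cite{FG} and by Pafis and Pandis \cite{PP}. Other functionals have been treated as
well: weighted volumes by Besau and Th\"ale \cite{BT}, and $L^p$ surface areas by Schulte and
Trapp \cite{ST}. Closest to our subject is the work of Grygierek \cite{Gry} on rigid motion
invariant continuous valuations of Poisson polytopes. By Hadwiger's theorem these are linear
combinations of $V_0,\ldots,V_d$.

The exponent in (\ref{bfv}) does not depend on $s$, so one may ask whether it is common to all
valuations in $\Val$. To our knowledge the variance has not been studied in this generality. We
show first that no nonconstant valuation in $\Val$ fluctuates less than the intrinsic volumes do.

\begin{theorem}\label{lower}
Let $K\subset\R^d$ be a $C^2_+$ convex body. If $\varphi\in\Val$ is not constant, then
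$$\var\varphi(K_n)\gg n^{-\frac{d+3}{d+1}}.$$
\end{theorem}

No monotonicity, smoothness or homogeneity of $\varphi$ is assumed. Translation invariance cannot
be omitted: if $L$ is a convex body in the interior of $K$, then $\lambda_d(K_n\cap L)$ has
exponentially small variance.

The upper bound in (\ref{bfv}) is far from being true in $\Val_s$. The next theorem gives its
optimal replacement.

\begin{theorem}\label{upper}
Let $K\subset\R^d$ be a $C^2_+$ convex body and let $1\leq s\leq d-1$.
\begin{itemize}
\item[(i)] Every $\varphi\in\Val_s$ satisfies $\var\varphi(K_n)=o(n^{-\frac s{d+1}})$.
\item[(ii)] For every sequence of positive numbers $\eps_n\to0$ there is a $\varphi\in\Val_s$
such that $\var\varphi(K_n)\geq\eps_n n^{-\frac s{d+1}}$ for all large $n$.
\end{itemize}
\end{theorem}

For mixed volumes the order of the variance can be read off from a mixed area measure. If $\mu$
is a finite measure on $S^{d-1}$, let
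$$\Gamma_\mu(\rho)=(\mu\times\mu)\{(u,v):\|u-v\|\leq\rho\}.$$

\begin{theorem}\label{mixed}
Let $K\subset\R^d$ be a $C^2_+$ convex body, let $1\leq s\leq d-1$ and
$L_1,\ldots,L_{d-s}\in\K$. Assume that the mixed area measure
$\mu=S(B^d[s-1],L_1,\ldots,L_{d-s},\cdot)$ is not zero. Then
$\varphi(A)=V(A[s],L_1,\ldots,L_{d-s})$ satisfies
\begin{equation}\label{mixedorder}
\var\varphi(K_n)\approx n^{-\frac4{d+1}}\,\Gamma_\mu\bigl(n^{-\frac1{d+1}}\bigr).
\end{equation}
This is of order $n^{-\frac{d+3}{d+1}}$ if and only if $\mu$ has a square integrable density. It
is always $\ll n^{-\frac{s+3}{d+1}}$, and this order is attained when the $L_i$ are segments with
linearly independent directions.
\end{theorem}

Taking $L_i=B^d$ gives back (\ref{bfv}) for $s<d$. For $K=B^d$, the case of segments concerns the
volume of a beta-polytope, and it agrees with \cite[Theorem~1]{FG}.

Finally, we determine the degrees in which the strong law of \cite{BFV} extends to all
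valuations. The thresholds do not depend on the dimension.

\begin{theorem}\label{laws}
Let $K\subset\R^d$ be a $C^2_+$ convex body and let $1\leq s\leq d-1$. The relation
\begin{equation}\label{lln}
\lim_{n\to\infty}n^{\frac2{d+1}}\bigl(\varphi(K_n)-\E\varphi(K_n)\bigr)=0
\end{equation}
holds in probability for every $\varphi\in\Val_s$ if and only if $s\geq4$. It holds almost surely
for every $\varphi\in\Val_s$ if and only if $s\geq5$. When $K=B^d$, the same two statements are
true for the relation
\begin{equation}\label{llnball}
\lim_{n\to\infty}n^{\frac2{d+1}}\bigl(\varphi(B^d)-\varphi(K_n)\bigr)=a_{d,s}\,\varphi(B^d),
\end{equation}
where $a_{d,s}>0$ depends only on $d$ and $s$.
\end{theorem}

In particular, for $d\geq 5$ there is a valuation of degree $4$ that obeys the weak law but not
the strong law.

The proof of (\ref{bfv}) estimates the effect of a single point by Kubota's formula, which is
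not available for a general valuation. We keep the two probabilistic steps of
\cite{Rei03,Rei05,BFV}, namely local configurations in disjoint caps and the Efron--Stein
inequality, but we do not compute the effect of a point. For Theorem~\ref{lower} we grow a body
$L$ into $2L$ by about $n$ local steps, each of which can also occur on the boundary of $K_n$. If
the variance were too small, these steps together would not change $\varphi$. For
Theorem~\ref{upper} we use that the effects of disjoint caps add up.

\section{Tools}
Let $p(u)=p_K(u)$ be the boundary point of $K$ with outer unit normal $u$. The map $p$ is
Lipschitz. By Blaschke's rolling theorem there are $0<r\leq R$ such that $rB^d$ is a Minkowski
summand of $K$, and $K$ is a summand of $RB^d$. Hence
\begin{equation}\label{roll}
\tfrac r2\|u-v\|^2\leq h_K(v)-\langle p(u),v\rangle\leq\tfrac R2\|u-v\|^2,\qquad u,v\in S^{d-1}.
\end{equation}
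Define the cap
$$C(u,\rho)=\{x\in K:\langle x,u\rangle\geq h_K(u)-\rho^2\},$$
and let $K(u,\rho)$ be the closure of $K\setminus C(u,\rho)$. Fix $\rho_0>0$ with $\rho_0^2<r$;
it may be decreased whenever this is convenient. The following standard facts hold with a
constant $\gamma\geq1$.
\begin{itemize}
\item[(C1)] For $\rho\leq\rho_0$, the cap $C(u,\rho)$ has volume $\approx\rho^{d+1}$ and diameter
$\ll\rho$.
\item[(C2)] If $C(u,\rho)$ meets $C(v,\rho)$, then $\|u-v\|\leq\gamma\rho$.
\item[(C3)] If $\|u-v\|\leq\rho$, then $C(v,\rho)\subset C(u,\gamma\rho)$.
\end{itemize}
Indeed, (C1) follows by comparison with balls of radii $r$ and $R$. In (C2), a common point gives
$2\rho^2\geq h_K(u)+h_K(v)-h_K(u+v)\geq r\|u-v\|^2/4$. Every $x\in C(v,\rho)$ satisfies
$\|x-p(v)\|^2\leq2R\rho^2$, which together with (\ref{roll}) gives (C3) for
$\gamma\geq1+\sqrt{R/2}$. By (C2) and greedy colouring we also have:
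\begin{itemize}
\item[(C4)] For fixed $t$, a $\rho$-separated subset of $S^{d-1}$ can be split into a bounded
number of classes, in each of which the caps $C(u,t\rho)$ are pairwise disjoint.
\end{itemize}

Next we place two cylinders in a cap. Note that
\begin{equation}\label{cyl}
|\langle x,v\rangle|\leq\rho^2+\rho\|u-v\|\qquad\text{for }x\in T(u,\rho),\ v\in S^{d-1}.
\end{equation}
For small $\rho$, put $\theta=\sqrt{7+1/r}$ and
$$T_u=p(u)-(1+\tfrac1r)\rho^2u+T(u,\rho),\qquad T_u'=T_u-5\rho^2u,\qquad
C_u=C(u,\gamma^2\theta\rho).$$
The cylinders $T_u$ and $T_u'$ are disjoint. They lie in the ball of radius $r$ touching
$\partial K$ from inside at $p(u)$, and hence in $C(u,\theta\rho)$. Moreover,
\begin{equation}\label{shield}
\langle y,v\rangle<\langle x,v\rangle\qquad
\text{for }x\in T_u,\quad y\in T_u'\cup(K\setminus C_u),\quad v\in B(u,\rho).
\end{equation}
For $y\in T_u'$ this follows from (\ref{cyl}). For $y\in K\setminus C_u$ it follows from the
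inclusions $T_u\subset C(v,\gamma\theta\rho)\subset C_u$, which hold by (C3).

We use two inequalities from probability. The Efron--Stein inequality \cite{ES81}, in the form
introduced into this subject by Reitzner \cite{Rei03}, states that
\begin{equation}\label{es}
\var\varphi(K_n)\leq(n+1)\,\E\,\Delta(x_{n+1},K_n)^2.
\end{equation}
Its extension to higher moments is due to Boucheron, Bousquet, Lugosi and Massart
\cite[Theorem~2]{BBLM}. Let $F$ be a bounded measurable function of $x_1,\ldots,x_n$, and let
$F_i'$ arise from $F$ when $x_i$ is replaced by an independent copy $x_i'$. Their theorem and
Jensen's inequality give, for $q\geq2$,
\begin{equation}\label{moment}
\|F-\E F\|_q^2\leq c_q\Bigl\|\sum_{i=1}^n(F-F_i')^2\Bigr\|_{q/2},
\end{equation}
where $c_q$ depends only on $q$.

The last tool is a form of the valuation property. It rests on the familiar fact that two convex
sets have a convex union when the minimum of their support functions is convex.

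\begin{lemma}\label{local}
Let $\varphi$ be a valuation, let $P\subset Q$ belong to $\K$, and let $Y$ be compact. Suppose
that $h_Y(v)\leq h_P(v)$ whenever $h_P(v)<h_Q(v)$. Then
$$\varphi([Q,Y])-\varphi([P,Y])=\varphi(Q)-\varphi(P).$$
\end{lemma}

\begin{proof}
Put $P'=[P,Y]$. The assumption gives $\min(h_Q,h_{P'})=h_P$, so $Q\cap P'=P$. Let $x\in Q$ and
$y\in P'$. If the segment $[x,y]$ missed $P$, strict separation would give a $v$ with
$\min(h_Q(v),h_{P'}(v))>h_P(v)$. So the segment meets $P$, and therefore lies in $Q\cup P'$. Thus
$Q\cup P'=[Q,Y]$, and we apply the valuation property to $Q$ and $P'$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}
We first show that the variance controls the increments of $\varphi$ over all local
configurations of bounded size. Fix an integer $k\geq1$ and a number $\Lambda\geq1$, and put
$\rho=\Lambda\delta$. For $u\in S^{d-1}$ define
$$J_k(u)=n^{k+1}\int_{T(u,\rho)^k}\int_{T(u,\rho)}
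\I\bigl(N(z,Z)\subset B(u,\rho)\bigr)\,\Delta(z,Z)^2\,dz\,dZ.$$

\begin{lemma}\label{energy}
Let $\varphi\in\Val$. For every $\delta$-separated set $U\subset S^{d-1}$,
$$\sum_{u\in U}J_k(u)\ll\var\varphi(K_n),$$
where the constants depend only on $K$, $k$ and $\Lambda$.
\end{lemma}

\begin{proof}
By (C4) we may assume that the caps $C_u$, $u\in U$, are pairwise disjoint. Fix $u\in U$. Call a
pair $(Z,Z')$ {\em good} if $Z\in T_u^k$, $Z'\in(T_u')^{d+1}$ and
$\lambda_d([Z'])\geq c\rho^{d+1}$. Here $c=c(d)$ is so small that the last condition holds on at
least half of $(T_u')^{d+1}$. For a good pair put
$$D=\{z\in T_u:N(z,Z)\subset B(u,\rho)\}\cup[Z'].$$
Let $g(z)=\Delta(z,Z)$ on the first of these two disjoint sets, and $g(z)=0$ on the second. By
(\ref{shield}) and Lemma~\ref{local}, every finite set $Y\subset K\setminus C_u$ satisfies
\begin{equation}\label{split}
\varphi([z,Z,Z',Y])=\varphi([Z,Z',Y])+g(z),\qquad z\in D.
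\end{equation}
Let $\bar g$ be the mean of $g$ on $D$. Put $\psi(z,Z,Z')=g(z)-\bar g$ if the pair is good and
$z\in D$, and $\psi=0$ otherwise. Then $\int\psi\,dz=0$. For a good pair we have $\psi=-\bar g$
on $[Z']$, and $\lambda_d(D)\ll\lambda_d([Z'])$. Therefore
\begin{equation}\label{centre}
\int_Dg^2\,dz=\int\psi^2\,dz+\bar g^2\lambda_d(D)\ll\int\psi^2\,dz.
\end{equation}

Let $A_u$ be the event that exactly $k+d+2$ of the points $x_1,\ldots,x_n$ lie in $C_u$. Since
$\lambda_d(C_u)\approx1/n$, we have $\Pp(A_u)\gg1$. On $A_u$, list these points in the order of
their indices as $(z,Z,Z')$, and put $\xi_u=\psi(z,Z,Z')$. Outside $A_u$ put $\xi_u=0$. Given
which indices fall into which cap, the points are independent, and those in $C_u$ are uniform in
$C_u$. So (\ref{centre}) and translation invariance give $\E\xi_u^2\gg J_k(u)$.

Now keep all points but $z$ fixed, and integrate with respect to $z\in C_u$. Using
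$\int\psi\,dz=0$ and (\ref{split}), we obtain
$$\E\xi_u=0,\qquad\E\xi_u\xi_{u'}=0\quad(u'\neq u),\qquad\E\,\varphi(K_n)\xi_u=\E\xi_u^2.$$
Consequently
$$0\leq\var\Bigl(\varphi(K_n)-\sum_{u\in U}\xi_u\Bigr)=\var\varphi(K_n)-\sum_{u\in U}\E\xi_u^2,$$
which proves the lemma.
\end{proof}

The body $K$ does not appear in the definition of $J_k$. We may therefore bound $J_k$ from below
with the help of any other body.

\begin{lemma}\label{growth}
Let $L$ be a $C^2_+$ convex body with $o$ in its interior. There is a constant $C(K,L)$ such
that every $\varphi\in\Val$ satisfies
$$\bigl(\varphi(2L)-\varphi(L)\bigr)^2\leq
C(K,L)\,\liminf_{n\to\infty}n^{\frac{d+3}{d+1}}\var\varphi(K_n).$$
\end{lemma}

\begin{proof}
Let $U$ be a maximal $\delta$-separated subset of $S^{d-1}$. Put $t_i=1+i\delta^2$ for the
integers $0\leq i\leq\delta^{-2}$. Choose independent random points
$$y_{i,u}\ \text{ uniformly in }\ t_ip_L(u)+T(u,\eps\delta),\qquad u\in U,$$
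where the constant $\eps$ is specified below. Order these points by increasing $i$, and in a
fixed way for equal $i$.

For $j\leq i$, $u'\in U$ and $v\in S^{d-1}$, write
$$w=(i-j)\delta^2+\|u'-v\|^2.$$
The number $t_ih_L(v)-\langle y_{j,u'},v\rangle$ equals
$$(i-j)\delta^2h_L(v)+t_j\bigl(h_L(v)-\langle p_L(u'),v\rangle\bigr)
-\langle y_{j,u'}-t_jp_L(u'),v\rangle.$$
By (\ref{roll}) for $L$, (\ref{cyl}) and the arithmetic-geometric mean inequality, it lies
between $aw-b\eps^2\delta^2$ and $bw+b\eps^2\delta^2$, where $0<a\leq b$ depend only on $L$.
Choosing $\eps^2=a/(4b)$, we get
\begin{equation}\label{depth}
aw-\tfrac a4\delta^2\leq t_ih_L(v)-\langle y_{j,u'},v\rangle\leq bw+\tfrac a4\delta^2.
\end{equation}
Put $\kappa=2\sqrt{b/a}\geq2$ and $\ell=\lceil\kappa^2\rceil\geq2\kappa$.

Consider a point $z=y_{i,u}$ with $i>\ell$, and let $Y$ be the set of all earlier points. Let $Z$
consist of those earlier points $y_{j,u'}$ for which $i-j\leq\ell$ and
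$\|u-u'\|\leq\ell\delta$. We claim that, for every outcome,
\begin{equation}\label{step}
N(z,Z)\subset B(u,\kappa\delta)\qquad\text{and}\qquad\Delta(z,Y)=\Delta(z,Z).
\end{equation}

First take $v=u$. Then $w=0$ for $z$, and $w\geq\delta^2$ for every earlier point. So
(\ref{depth}) shows that $u\in N(z,Z)$.

Next take any $v\in B(u,\kappa\delta)$. Some $u'\in U$ has $\|u'-v\|\leq\delta$, and then
$y_{i-1,u'}\in Z$. Hence $t_ih_L(v)-h_Z(v)\leq3b\delta^2$. By the left side of (\ref{depth}), it
follows that
\begin{equation}\label{below}
\langle y_{j,u'},v\rangle<h_Z(v)\qquad\text{for all $j\leq i$ and $u'\in U$ with }
w\geq\kappa^2\delta^2.
\end{equation}
Applied to $z$ itself, (\ref{below}) shows that $N(z,Z)$ contains no $v$ with
$\|u-v\|=\kappa\delta$. The set $N(z,Z)$ contains $u$, and it is connected, being an intersection
of open hemispheres. This proves the inclusion in (\ref{step}). Furthermore, (\ref{below})
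applies to every point of $Y\setminus Z$ and every $v\in B(u,\kappa\delta)$. So
Lemma~\ref{local} gives the equality in (\ref{step}).

The number $k$ of points in $Z$ is not random, and it is at most a constant $k_0$. By
(\ref{depth}) and the Lipschitz property of $p_L$, there is a constant $\Lambda\geq\kappa$ such
that $z$ and all points of $Z$ lie in $t_ip_L(u)+T(u,\Lambda\delta)$. The joint density of
$(z,Z)$ is $\ll n^{k+1}$. Thus (\ref{step}) and translation invariance yield
$$\E\,\Delta(z,Y)^2\ll J(u):=\sum_{k=1}^{k_0}J_k(u).$$

Let $P$ be the convex hull of the points with $i\leq\ell$, and let $Q$ be the convex hull of all
the points. We pass from $P$ to $Q$ by adding one point at a time. There are at most
$\delta^{-2}$ steps for each $u$, and $|U|\ll\delta^{1-d}$. The Cauchy--Schwarz inequality and
Lemma~\ref{energy} give
\begin{align*}
\E|\varphi(Q)-\varphi(P)|&\ll\delta^{-2}\sum_{u\in U}J(u)^{1/2}
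\ll\delta^{-\frac{d+3}2}\Bigl(\sum_{u\in U}J(u)\Bigr)^{1/2}\\
&\ll\bigl(n^{\frac{d+3}{d+1}}\var\varphi(K_n)\bigr)^{1/2},
\end{align*}
with constants depending only on $K$ and $L$. As $n\to\infty$, we have $P\to L$ and $Q\to2L$
uniformly over all outcomes. The lemma follows from the continuity of $\varphi$.
\end{proof}

Suppose now that the lower limit in Lemma~\ref{growth} is zero. Then $\varphi(2L)=\varphi(L)$ for
every $L$ as in the lemma. Hence $\varphi(L)=\varphi(2^{-j}L)$ for all $j$, and letting
$j\to\infty$ gives $\varphi(L)=\varphi(\{o\})$. The translates of such bodies are dense in $\K$,
so $\varphi$ is constant. This proves Theorem~\ref{lower}.

\section{Proof of the upper bound in Theorem~\ref{upper}}
Let $\varphi\in\Val$ and $\rho\leq\rho_0$. We measure the influence of a cap by
$$\Omega(u,\rho)=\sup\{|\varphi(K)-\varphi(A)|:A\in\K,\ K(u,\rho)\subset A\subset K\}.$$
Let $W(\rho)$ be the supremum of $\sum_i\Omega(u_i,\rho)^2$ over all families of pairwise
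disjoint caps $C(u_i,\rho)$.

\begin{lemma}\label{W}
If $\varphi\in\Val_s$, then $W(\rho)=o(\rho^s)$ as $\rho\to0$.
\end{lemma}

\begin{proof}
Let $C=C(u,\rho)$ and $K(u,\rho)\subset A\subset K$. Cutting $K$ and $A$ along the base of $C$,
we find that
\begin{equation}\label{cut}
\varphi(K)-\varphi(A)=\varphi(C)-\varphi(A\cap C).
\end{equation}
Both sets on the right have diameter $\ll\rho$. The valuation $\varphi$ is translation invariant,
homogeneous of degree $s$, and bounded on the convex subsets of $B^d$. Hence
$\Omega(u,\rho)\ll\rho^s$.

Now let the caps $C_i=C(u_i,\rho)$ be pairwise disjoint, and let
$K(u_i,\rho)\subset A_i\subset K$. The set $K\cap A_1\cap\cdots\cap A_{i-1}$ contains $C_i$. As in
(\ref{cut}), intersecting it with $A_i$ lowers $\varphi$ by $\varphi(C_i)-\varphi(A_i\cap C_i)$.
Therefore
$$\sum_i\bigl(\varphi(K)-\varphi(A_i)\bigr)=\varphi(K)-\varphi\Bigl(\bigcap_iA_i\Bigr).$$
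The intersection lies between $\{x:x+\rho^2B^d\subset K\}$ and $K$. By continuity, the right side
is at most $\omega(\rho)$ in absolute value, where $\omega(\rho)\to0$ does not depend on the
family. We apply this separately to the positive and to the negative terms, and obtain
$\sum_i\Omega(u_i,\rho)\leq2\omega(\rho)$. Thus $W(\rho)\ll\rho^s\omega(\rho)$.
\end{proof}

Put $\beta=\gamma^3$, and let $U_\rho$ be a maximal $\rho/(4\gamma)$-separated subset of
$S^{d-1}$. For $\rho\leq\rho_0/\beta$, (C4) gives
\begin{equation}\label{net}
\sum_{u\in U_\rho}\Omega(u,\beta\rho)^2\ll W(\beta\rho).
\end{equation}
For $P\in\K$ with $P\subset K$, and for $x\in K\setminus P$, define $\sigma=\sigma(x,P)>0$ by
$$\sigma^2=\sup\{h_K(v)-h_P(v):v\in N(x,P)\}.$$

\begin{lemma}\label{add}
If $\sigma(x,P)\leq\rho\leq\rho_0/\beta$, then there is a $u\in U_\rho$ such that
$$x\in C(u,\gamma\rho)\qquad\text{and}\qquad|\Delta(x,P)|\leq2\,\Omega(u,\beta\rho).$$
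If in addition $\sigma(x,P)>\rho/2$, then $u$ can be chosen so that $P$ also misses
$C(u,\rho/(4\gamma))$.
\end{lemma}

\begin{proof}
Choose $v_0\in N(x,P)$ with $h_K(v_0)-h_P(v_0)>\sigma^2/4$, and then $u\in U_\rho$ with
$\|u-v_0\|\leq\rho/(4\gamma)$. For every $v\in N(x,P)$ we have $x\in C(v,\rho)$. So (C2) and (C3)
give $x\in C(u,\gamma\rho)$ and
$$C(v,\rho)\subset C(v_0,\gamma^2\rho)\subset C(u,\beta\rho).$$
Hence $Y=K(u,\beta\rho)$ satisfies $h_Y\leq h_K-\rho^2\leq h_P$ on $N(x,P)$. By
Lemma~\ref{local},
$$|\Delta(x,P)|=|\varphi([x,P,Y])-\varphi([P,Y])|\leq2\,\Omega(u,\beta\rho).$$
If $\sigma>\rho/2$, then $P$ misses $C(v_0,\rho/4)$, which contains $C(u,\rho/(4\gamma))$.
\end{proof}

We now estimate the right side of (\ref{es}). The increment vanishes if $x_{n+1}\in K_n$.
Otherwise let $\sigma=\sigma(x_{n+1},K_n)$. If $\sigma>\rho_0/(2\beta)$, then by (C3) the
polytope $K_n$ misses one of finitely many fixed caps. This has probability $\ll e^{-cn}$, and
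the increment is bounded.

In the remaining case we apply Lemma~\ref{add} with $\rho=2^j\delta$, where $j\geq0$ is the least
integer with $\sigma\leq2^j\delta$. Fix $j$ and $u\in U_\rho$. The point $x_{n+1}$ must lie in
$C(u,\gamma\rho)$, and for $j\geq1$ the other $n$ points must avoid $C(u,\rho/(4\gamma))$. By
(C1), for every $j\geq0$ the probability of this is
$$\ll n^{-1}2^{j(d+1)}\exp(-c2^{j(d+1)}).$$
We sum over $u$ by (\ref{net}) and decrease $c$. The result, valid for every $\varphi\in\Val$, is
\begin{equation}\label{dyadic}
\var\varphi(K_n)\ll\sum_{j\geq0:\ \beta2^j\delta\leq\rho_0}\exp(-c2^j)\,W(\beta2^j\delta)+e^{-cn}.
\end{equation}
For $\varphi\in\Val_s$, Lemma~\ref{W} and dominated convergence show that this is $o(\delta^s)$.
Theorem~\ref{upper}(i) is proved.

\section{Proof of the lower bound in Theorem~\ref{upper}}\label{examples}
Fix a linear subspace $E$ of dimension $s+1$, and let $S_E=S^{d-1}\cap E$. For an even continuous
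function $f$ on $S_E$, put
$$\varphi_f(A)=\int_{S_E}f\,dS_s(A|E,\cdot),$$
where $S_s(A|E,\cdot)$ is the surface area measure of $A|E$ in $E$. Then $\varphi_f\in\Val_s$;
valuations of this form in $E$ were studied by McMullen \cite{McM80}. For $A\subset K$ we have
$|\varphi_f(A)|\leq C\max|f|$, where $C$ is the surface area of $K|E$. We shall choose $f$
oscillating so fast that it attaches essentially independent signs to the facets of $K_n|E$.

For a set $I$ of $s+1$ indices, let $a_I$ be the $s$-volume of the simplex $[x_i:i\in I]|E$, and
let $\pm u_I$ be its unit normals in $E$. Let $\F_n$ be the family of those
$I\subset\{1,\ldots,n\}$ for which this simplex is a facet of $K_n|E$. For $n\geq s+2$, almost
surely,
$$\varphi_f(K_n)=\sum_{I\in\F_n}a_If(u_I).$$

\begin{lemma}\label{facets}
There are $c_0>0$ and $n_0\geq s+2$ such that, for $n\geq n_0$, the following event $G_n$ has
probability at least $c_0$: at least $c_0\delta^{-s}$ sets $I\in\F_n$ satisfy
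$c_0\delta^s\leq a_I\leq\delta^s/c_0$.
\end{lemma}

\begin{proof}
We use $T_u$ and $C_u$ with $\rho=\delta$ and $u\in S_E$. Take the vertex tuple of a regular
$s$-simplex in $E\cap u^\perp$ with centre $o$ and circumradius $1/2$, and a small fixed
neighbourhood of it in $T(u,1)^{s+1}$. Map $T(u,1)$ onto $T_u$ by scaling $u^\perp$ by $\delta$,
scaling $u$ by $\delta^2$, and translating. The image of the neighbourhood has measure
$\gg n^{-s-1}$. Each tuple in it projects to an $s$-simplex in $E$ which has $s$-volume
$\approx\delta^s$ and a unit normal in $B(u,\delta)$.

With probability at least $c$, the cap $C_u$ contains exactly $s+1$ sample points and these form
such a tuple. By (\ref{shield}) they then span a facet of $K_n|E$. There are
$m\approx\delta^{-s}$ directions in $S_E$ with pairwise disjoint caps $C_u$. The number of
successful directions is at most $m$ and has mean at least $cm$. So it is at least $cm/2$ with
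probability at least $c/2$.
\end{proof}

For each $m\geq1$ choose finitely many even continuous functions $\chi_i:S_E\to[0,1]$ with
pairwise disjoint supports, subject to two conditions. Each support lies in a set of the form
$B(v,1/m)\cup B(-v,1/m)$, and the sets $\{\chi_i=1\}$ together have normalized spherical measure
at least $1-1/m$. Put
$$g_m=\sum_i\eta_i\chi_i,$$
where the $\eta_i$ are independent fair signs, independent of the points. Thus $|g_m|\leq1$. The
symbols $\Pp$, $\E$ and $\var$ will continue to refer to the points only.

The line spanned by $u_I$ has an absolutely continuous law, as one sees by comparison with
Gaussian points in $E$. Almost surely, different sets $I$ give different lines. For a fixed $N$,
let $H_m$ be the event that every $u_I$ with $I\subset\{1,\ldots,N\}$ lies in one of the sets
$\{\chi_i=1\}$, and no two of them lie in the same one. It follows that $\Pp(H_m)\to1$ as
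$m\to\infty$. For fixed points satisfying $H_m$, these values $g_m(u_I)$ are independent fair
signs.

\begin{lemma}\label{signs}
Fix $n\geq n_0$, $t>0$ and an even continuous function $f$. As $m\to\infty$,
$$\E\varphi_{g_m}(K_n)\to0,\qquad
\var\varphi_{f+tg_m}(K_n)\to\var\varphi_f(K_n)+t^2\,\E\sum_{I\in\F_n}a_I^2,$$
both in probability with respect to the signs.
\end{lemma}

\begin{proof}
Put $Y_i=\varphi_{\chi_i}(K_n)\geq0$. Then $\sum_iY_i\leq C$, and $\max_i\E Y_i\to0$ by absolute
continuity. We have
\begin{gather*}
\E\varphi_{g_m}(K_n)=\sum_i\eta_i\,\E Y_i,\qquad
\E\,\varphi_f(K_n)\varphi_{g_m}(K_n)=\sum_i\eta_i\,\E\,\varphi_f(K_n)Y_i,\\
\E\varphi_{g_m}(K_n)^2-\E\sum_iY_i^2=2\sum_{i<j}\eta_i\eta_j\,\E Y_iY_j.
\end{gather*}
In each of the three sums on the right, the absolute values of the coefficients have a bounded
sum, and their maximum tends to zero. By orthogonality, the three sums tend to zero in mean
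square with respect to the signs. Finally, $\sum_iY_i^2=\sum_{I\in\F_n}a_I^2$ on the event $H_m$
with $N=n$, and both sides are bounded.
\end{proof}

By Lemma~\ref{facets}, $\E\sum_{I\in\F_n}a_I^2\geq2c_1\delta_n^s$ for $n\geq n_0$, where
$c_1=c_0^4/2$. Choose $n_0\leq N_1<N_2<\cdots$ such that $\eps_n\leq c_14^{-j}$ for
$n\geq N_j$. Let $f_0=0$. Given $f_{j-1}$, we apply Lemma~\ref{signs} to finitely many values of
$n$ at once. It provides an $m$ and a choice of signs for which $f_j=f_{j-1}+2^{-j}g_m$ satisfies
$$\var\varphi_{f_j}(K_n)\geq\var\varphi_{f_{j-1}}(K_n)+c_14^{-j}\delta_n^s,
\qquad n_0\leq n\leq N_{j+1}.$$
The functions $f_j$ converge uniformly to an even continuous function $f$. If
$N_j\leq n\leq N_{j+1}$, then $\var\varphi_{f_i}(K_n)\geq c_14^{-j}\delta_n^s$ for all $i\geq j$.
Letting $i\to\infty$ gives $\var\varphi_f(K_n)\geq\eps_n\delta_n^s$. This proves
Theorem~\ref{upper}(ii).

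\section{Proof of Theorem~\ref{mixed}}
Write $\cL=(L_1,\ldots,L_{d-s})$ and $\Gamma=\Gamma_\mu$. We use the following facts from
\cite[Section~5.1]{Sch14}. Mixed volumes are monotone in each argument. Mixed area measures are
nonnegative and Minkowski linear in each argument. The two are related by
$$V(A_1,\ldots,A_d)=\frac1d\int_{S^{d-1}}h_{A_1}\,dS(A_2,\ldots,A_d,\cdot).$$

Partition $\R^d$ into grid cubes $Q$ of diameter $\rho$. Then $\Gamma(\rho)\geq\sum_Q\mu(Q)^2$.
Only $\ll\rho^{1-d}$ cubes meet the sphere, and for $t\geq1$ each cube is within distance $t\rho$
of $\ll t^d$ cubes. The Cauchy--Schwarz inequality gives
\begin{equation}\label{doubling}
\Gamma(\rho)\gg\rho^{d-1},\qquad\Gamma(t\rho)\ll t^d\,\Gamma(\rho)\quad
\text{uniformly in }t\geq1.
\end{equation}

We begin with the upper bound. Let $\chi:\R^d\to[0,1]$ be a smooth function supported in $B^d$,
with $\chi(o)=1$. If $M\rho\leq1$, the function $v\mapsto\rho^2\chi((v-u)/(M\rho))$ on $S^{d-1}$
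has $C^2$ norm $O(M^{-2})$. Fix $M$ large, and assume $\rho_0\leq1/M$. Subtracting this function
from $h_K$ gives the support function of a body $K'$ whose radii of curvature lie between $r/2$
and $2R$. We have $K'\subset K(u,\rho)$, and both $K$ and $K'$ are summands of $2RB^d$. Hence
\begin{align*}
\Omega(u,\rho)&\leq\varphi(K)-\varphi(K')\\
&=\frac1d\sum_{j=0}^{s-1}\int(h_K-h_{K'})\,dS(K[j],K'[s-1-j],\cL,\cdot)\\
&\leq(2R)^{s-1}\rho^2\mu(B(u,M\rho)).
\end{align*}
By (C3), the directions of disjoint caps $C(u_i,\rho)$ are $\rho/\gamma$-separated. So the sets
$B(u_i,M\rho)$ have bounded overlap, and
$W(\rho)\ll\rho^4\Gamma(2M\rho)\ll\rho^4\Gamma(\rho)$. Now (\ref{dyadic}) and (\ref{doubling})
give $\var\varphi(K_n)\ll\delta^4\Gamma(\delta)$.

For the lower bound we first consider a cap of the unit ball. For small $\tau$, let
$A'=\{x\in B^d:\langle x,u\rangle\geq1-\tau^2\}$, let $A$ be its base, and let $B'$ be the
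closure of $B^d\setminus A'$. For the unit ball, (C3) holds with $\gamma=2$. So
$h_{B'}\leq1-\tau^2/4$ on $B(u,\tau/2)$. Since $\varphi(B')\leq V(B',B^d[s-1],\cL)$, we obtain
\begin{equation}\label{ballcap}
\varphi(A')-\varphi(A)=\varphi(B^d)-\varphi(B')\geq\frac1d\int(1-h_{B'})\,d\mu
\geq\frac{\tau^2}{4d}\,\mu(B(u,\tau/2)).
\end{equation}
Note also that $h_{A'}=h_A$ outside $B(u,2\tau)$.

Let $Z^0$ be the vertex tuple of a regular $(d-1)$-simplex in $u^\perp$ with centre $o$ and
circumradius $1/2$. Put $z^0=u/(8d)$ and $y^0=z^0/2$. The point $y^0$ is interior to $[z^0,Z^0]$,
and $\langle y^0,u\rangle>h_{Z^0}(u)$. Every outer normal of $[z^0,Z^0]$ at $z^0$ is a positive
multiple of some $u+w$ with $w\in u^\perp$ and $\|w\|\leq1/4$. By compactness there are an
$\eps\in(0,1)$ and a neighbourhood of $(z^0,Z^0)$ in $T(u,1)^{d+1}$, depending only on $d$ up to
rotation, in which every $(z,Z)$ has the following properties:
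\begin{itemize}
\item each element of $N(z,Z)$ is a positive multiple of some $u+w$ with $w\in u^\perp$ and
$\|w\|\leq1$;
\item $y^0+T(u,2\eps)\subset[z,Z]$;
\item $\langle y^0,u+w\rangle\geq h_Z(u+w)$ for all $w\in u^\perp$ with $\|w\|\leq4\eps$.
\end{itemize}

Put $\Lambda=4/\eps$, $\rho=\Lambda\delta$ and $\tau=\eps\rho=4\delta$. Scale $u^\perp$ by $\rho$
and $u$ by $\rho^2$, and let $y$ be the image of $y^0$. A normal $u+w$ becomes $u+\rho w$. The
neighbourhood becomes a subset of $T(u,\rho)^{d+1}$ of measure $\gg n^{-d-1}$, on which
$$N(z,Z)\subset B(u,\rho),\qquad y+T(u,2\tau)\subset[z,Z],\qquad
\langle y,\cdot\rangle\geq h_Z\ \text{ on }B(u,2\tau).$$
Translate $A'$ and $A$ so that $A$ has centre $y$. Then $A'\subset[z,Z]$, and $h_Z\leq h_A$
wherever $h_A<h_{A'}$. Monotonicity, Lemma~\ref{local} and (\ref{ballcap}) give
$$\Delta(z,Z)\geq\varphi([A',Z])-\varphi([A,Z])=\varphi(A')-\varphi(A)
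\gg\delta^2\mu(B(u,2\delta)).$$
We apply Lemma~\ref{energy} with $k=d$ and a maximal $\delta$-separated set $U$. It yields
$$\var\varphi(K_n)\gg\delta^4\sum_{u\in U}\mu(B(u,2\delta))^2\geq\delta^4\,\Gamma(\delta),$$
and (\ref{mixedorder}) is proved.

It remains to discuss the two extremes. Let $m_\delta(u)$ be $\mu(B(u,\delta))$ divided by the
spherical measure of $B(u,\delta)$. By Fubini's theorem and (\ref{doubling}),
$\|m_\delta\|_2^2\approx\delta^{1-d}\Gamma(\delta)$. If $\mu$ has a density in $L^2$, these norms
are bounded by Jensen's inequality. Conversely, if they are bounded, then a weak limit point of
the $m_\delta$ in $L^2$ is a density of $\mu$.

For the other extreme, $A'\subset A+[o,\tau^2u]$, so the left side of (\ref{ballcap}) is
$\ll\tau^{s+1}$. Hence $\mu(B(u,\rho))\ll\rho^{s-1}$ and $\Gamma(\rho)\ll\rho^{s-1}$. If the
$L_i$ are segments with independent directions, then $\mu$ is a positive multiple of the
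invariant measure on the $(s-1)$-dimensional great sphere orthogonal to them. In this case
$\Gamma(\rho)\approx\rho^{s-1}$.

\section{Proof of Theorem~\ref{laws}}
For $s\geq4$, Theorem~\ref{upper}(i) and Chebyshev's inequality give (\ref{lln}) in probability.

To prove almost sure convergence for $s\geq5$ we use (\ref{moment}), because $\varphi(K_n)$ need
not be monotone in $n$. Let $F=\varphi(K_n)$ and $\rho=\delta\log n$. Let $G$ be the event that
each cap $C(u,\rho/(4\gamma))$, $u\in U_\rho$, contains at least two of the points
$x_1,\ldots,x_n$. By (C1), the probability of its complement decays faster than any power of $n$.
On $G$, the convex hull $P$ of any $n-1$ of the points satisfies $h_K-h_P\leq\rho^2$ on
$S^{d-1}$, by (C3). So Lemma~\ref{add} gives, on $G$,
$$\sum_{i=1}^n(F-F_i')^2\leq8\sum_{u\in U_\rho}\Omega(u,\beta\rho)^2\,\nu_u,$$
where $\nu_u$ counts the points $x_i$ and $x_i'$ in $C(u,\gamma\rho)$. The variable $\nu_u$ is
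binomial with mean $\ll(\log n)^{d+1}$, so $\|\nu_u\|_{q/2}\ll(\log n)^{d+1}$ for each fixed
$q\geq2$. Since $F$ is bounded, (\ref{moment}), (\ref{net}) and Lemma~\ref{W} imply
$$\|F-\E F\|_q^2\ll\delta^s(\log n)^{s+d+1}.$$
If $s\geq5$, then $\|\delta^{-2}(F-\E F)\|_q\ll\delta^{1/3}$. We take $q=6(d+1)$. Markov's
inequality and the Borel--Cantelli lemma now give (\ref{lln}) almost surely.

For the counterexamples we return to the valuations $\varphi_f$ of Section~\ref{examples}. Put
$X_n(f)=\varphi_f(K_n)-\E\varphi_f(K_n)$.

\begin{lemma}\label{hump}
There is a $c_2>0$ with the following two properties.
\begin{itemize}
\item[(a)] For every large $n$ there is an even continuous $g$ with $|g|\leq1$ such that
$$\Pp\bigl(|X_n(g)|>\delta_n^{s/2}\bigr)\geq c_2.$$
\item[(b)] For every $M\geq1$ there are a finite set $\cN$ of integers larger than $M$ and an
even continuous $g$ with $|g|\leq1$ such that
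$$\Pp\Bigl(\max_{n\in\cN}\delta_n^{-s/2}|X_n(g)|>M\Bigr)\geq c_2.$$
\end{itemize}
\end{lemma}

\begin{proof}
Fix points satisfying $G_n$ and $H_m$, where $N\geq n$. Then $\varphi_{g_m}(K_n)$ is a sum
$\sum_{I\in\F_n}\pm a_I$ with independent signs. Consider the part of this sum that comes from
the facets in Lemma~\ref{facets}. Its terms are $\ll\delta_n^s$, and its standard deviation is
$\gg\delta_n^{s/2}$. The rest of the sum is symmetric and independent of this part. By the
Berry--Esseen theorem, for each $M\geq1$ there are $\pi(M)>0$ and $n(M)>M$ such that, for
$n\geq n(M)$, the inequality
\begin{equation}\label{exceed}
\varphi_{g_m}(K_n)>2M\delta_n^{s/2}
\end{equation}
has probability at least $\pi(M)$ with respect to the signs.

Take $M=1$ and let $m\to\infty$. We know that $\Pp(G_n)\geq c_0$ and $\Pp(H_m)\to1$, and
$\E\varphi_{g_m}(K_n)\to0$ by Lemma~\ref{signs}. So for large $m$ the event
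$X_n(g_m)>\delta_n^{s/2}$ has joint probability at least $c_0\pi(1)/2$. By Fubini's theorem, some
choice of the signs gives (a).

For (b), choose $t$ with $(1-\pi(M))^{c_0t/2}\leq1/2$. Almost surely each $K_n$ lies in the
interior of $K_{n'}$ for all large $n'$, and then $\F_n\cap\F_{n'}=\emptyset$. So there is a set
$\cN$ of $t$ integers, each at least $\max(n_0,n(M))$, such that the families $\F_n$, $n\in\cN$,
are pairwise disjoint with probability at least $1-c_0/8$. Let $N=\max\cN$, and let $m$ be so
large that $\Pp(H_m)\geq1-c_0/8$. With probability at least $c_0/2$, at least $c_0t/2$ of the
events $G_n$, $n\in\cN$, occur.

These three conditions on the points hold together with probability at least $c_0/4$. For such
points the sums $\varphi_{g_m}(K_n)$, $n\in\cN$, involve disjoint sets of signs, so they are
independent. Hence (\ref{exceed}) holds for some $n\in\cN$ with joint probability at least
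$c_0/8$. By Lemma~\ref{signs}, for large $m$ the event in (b) with $g=g_m$ has joint probability
at least $c_0/10$. Fubini's theorem completes the proof.
\end{proof}

We combine these functions by the classical gliding hump construction. Let $s\leq4$. Then
$\delta_n^{s/2}\geq\delta_n^2$, so for every $M\geq1$ Lemma~\ref{hump}(b) gives $\cN$ and $g$
with
\begin{equation}\label{block}
\min\cN>M,\qquad|g|\leq1,\qquad
\Pp\Bigl(\max_{n\in\cN}\delta_n^{-2}|X_n(g)|>M\Bigr)\geq c_2.
\end{equation}
If $s\leq3$, then $\delta_n^{s/2-2}\to\infty$. In this case we use Lemma~\ref{hump}(a) instead,
and take $\cN$ to be a single integer.

Let $f_0=0$, and suppose that $f_{j-1}$ and $\cN_1,\ldots,\cN_{j-1}$ have been chosen. Pick
$0<\alpha_j\leq2^{-j}$ so small that $\alpha_j|X_n(g)|\leq2^{-j}\delta_n^2$ for all outcomes,
all $|g|\leq1$ and all $n\in\cN_1\cup\cdots\cup\cN_{j-1}$. Take $\cN_j$ and $g$ from
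(\ref{block}) with $M=(j+1)/\alpha_j$. For each $n$ and each outcome, one of the two numbers
$|X_n(f_{j-1}\pm\alpha_jg)|$ is at least $\alpha_j|X_n(g)|$. So for one of the two choices
$f_j=f_{j-1}\pm\alpha_jg$ we have
$$\Pp\Bigl(\max_{n\in\cN_j}\delta_n^{-2}|X_n(f_j)|>j+1\Bigr)\geq\frac{c_2}2.$$
The $f_j$ converge uniformly to an even continuous function $f$. The later steps change the
maximum above by at most $1$, and therefore
$$\Pp\Bigl(\max_{n\in\cN_j}\delta_n^{-2}|X_n(f)|>j\Bigr)\geq\frac{c_2}2\qquad\text{for all }j.$$
For $s\leq3$ the sets $\cN_j$ are singletons, so (\ref{lln}) fails in probability for
$\varphi_f$. For every $s\leq4$ we get
$$\limsup_{n\to\infty}n^{\frac2{d+1}}|X_n(f)|=\infty$$
with probability at least $c_2/2$. This event is invariant under finite permutations of the
points, so by the Hewitt--Savage zero-one law it has probability $1$. This proves both statements
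about (\ref{lln}).

Finally, let $K=B^d$ and $\varphi\in\Val_s$. By Hadwiger's theorem, the average of $\varphi$ over
all rotations equals $\varphi(B^d)V_s/V_s(B^d)$. The law of $K_n$ is rotation invariant, and so
$$\varphi(B^d)-\E\varphi(K_n)=\frac{\varphi(B^d)}{V_s(B^d)}\bigl(V_s(B^d)-\E V_s(K_n)\bigr).$$
By (\ref{mean}), this quantity multiplied by $n^{2/(d+1)}$ tends to $a_{d,s}\varphi(B^d)$ for a
constant $a_{d,s}>0$. Thus (\ref{llnball}) is equivalent to (\ref{lln}) in either mode of
convergence, and the proof of Theorem~\ref{laws} is complete.

\end{document}
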